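\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\newtheorem*{thm-A}{Theorem A}
\newtheorem*{thm-B}{Theorem B}
\newtheorem*{thm-C}{Theorem C}
\newtheorem*{thm-D}{Theorem D}
\newtheorem*{corollary}{Corollary}
\newtheorem*{conjecture}{Conjecture}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Universal Stabilizing Words of Polynomial Length for Discrete-time Linear Switched Systems with a Common Non-strict Lyapunov Matrix}
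\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider real $d\times d$ matrices $S_1,\dotsc,S_K$ with a common non-strict Lyapunov matrix, that is, $P-S_k^\top PS_k\ge0$ for some $P>0$ and all $k$. From $K$ and $d$ alone we construct, in time polynomial in $K$ and $d$, one word $W$ of length $(Kd)^{O(1)}$ with the following property. For every such system, periodic repetition of $W$ drives to the origin each state that any switching signal drives there. In particular, the system is stabilizable if and only if the single product $S_W$ has spectral radius less than $1$. We also prove: (1) one explicit signal, depending only on $K$, halves the Lyapunov norm of every such system within $(Kdm)^{O(1)}$ steps whenever state-dependent switching can halve it within $m$ steps; (2) under independent uniform switching, a state of such a system whose norm can decrease at all loses norm after at most $Kd(d+1)/2$ steps on average, and this bound is attained; (3) without any Lyapunov assumption, $W$ gives the largest reachable space and the smallest unobservable space of every switched system with $K$ invertible modes on $\R^d$. The main tool is an expander mixing inequality for intersections of subspaces.
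\end{abstract}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec1}

\subsection{Motivations}
Let $d,K\ge2$ be integers and let $\bS=(S_1,\dotsc,S_K)$ be a tuple of real $d\times d$ matrices. A switching signal $\sigma=(\sigma_n)_{n\ge1}$ with values in $\{1,\dotsc,K\}$ defines the dynamics
\begin{equation}\label{eq:sys}
x_n=S_{\sigma_n}x_{n-1},\qquad x_0\in\R^d,\ n\ge1.
\end{equation}
For a word $w=w_1\dotsm w_n$ we write $|w|=n$ and $S_w=S_{w_n}\dotsm S_{w_1}$. Thus $S_{uv}=S_vS_u$, and the empty word $\varnothing$ gives the identity. A \emph{factor} of a word or signal is a block of consecutive letters. We suppose that there is a symmetric positive-definite matrix $P$ with
\begin{equation}\label{eq:lyap}
P-S_k^\top PS_k\ge0,\qquad 1\le k\le K.
\end{equation}
Then the norm $\|x\|_P=\sqrt{x^\top Px}$ cannot increase along \eqref{eq:sys}, but whether it tends to zero depends on the signal.

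Dai, Huang and Xiao \cite{DHX} studied two questions under condition \eqref{eq:lyap}. The first, considered in continuous time by Balde and Jouan \cite{BJ}, asks for signals that are certain to be stabilizing. It is shown in \cite{DHX} that nonchaotic signals are stabilizing when every $S_k$ is stable. For $K=2$ and $d\le3$, under a transversality condition, so is almost every signal with respect to any non-atomic ergodic measure. The second question asks for criteria that involve only the spectral radii $\rho(S_w)$ of a few words fixed in advance. For $K=2$, words of length at most $2$ when $d=2$, and at most $8$ when $d=3$, decide stability under all signals \cite{DHX}. The existence of some such length for all $d$ and $K$ goes back to Lagarias and Wang \cite{LW}.

We answer both questions for stabilization, for all $d$ and $K$, by means of a single word of polynomial length. The individual modes need not be stable, and no transversality is assumed.

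\subsection{Stabilization driven by one periodic signal}
Call $\bS$ \emph{stabilizable} if for each $x_0$ there is a signal, possibly depending on $x_0$, along which $x_n\to0$. Under \eqref{eq:lyap}, let $E^c(\bS)$ be the largest subspace that every $S_k$ maps onto itself isometrically for $\|\cdot\|_P$. Let $E^s(\bS)$ be its $P$-orthogonal complement. The splitting
\[
\R^d=E^s(\bS)\oplus E^c(\bS)
\]
is invariant under every $S_k$ (Lemma~\ref{lem:lyap}). Hence no state outside $E^s(\bS)$ can be driven to zero. We call a word $w$ \emph{dissipating} for $\bS$ if
\[
\|S_wx\|_P<\|x\|_P\qquad\forall x\notin E^c(\bS).
\]
Equivalently, $S_w$ is a strict contraction on $E^s(\bS)$. Our main result is the following.

\begin{thm-A}
There are an absolute constant $c$ and a deterministic algorithm which, given $d$ and $K$, outputs in time $(Kd)^{O(1)}$ a word $W=W_{d,K}$ of length at most $(Kd)^c$ that is dissipating for every $K$-tuple $\bS$ of real $d\times d$ matrices satisfying \eqref{eq:lyap}.

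Consequently, for each such $\bS$, the periodic signal $WWW\dotsm$ drives to zero, exponentially fast, every state that is driven to zero by some signal.
\end{thm-A}

The word depends neither on the matrices nor on $P$. It gives a one-word criterion in every dimension.

\begin{corollary}
Under condition \eqref{eq:lyap}, the following statements are equivalent.
\begin{enumerate}
\item[(1)] $\bS$ is stabilizable.
\item[(2)] $P-S_W^\top PS_W>0$.
\item[(3)] $\rho(S_W)<1$.
\item[(4)] $\|S_{\sigma_n}\dotsm S_{\sigma_1}\|_P\to0$ almost surely, for every shift-ergodic probability measure of full support on the space of signals.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (1) forces $E^c(\bS)=\{0\}$, so it gives (2) by Theorem~A. Statement (2) says that $\|S_W\|_P<1$, which gives (3). It also gives (4), because almost every signal contains infinitely many disjoint copies of $W$. Each of (3) and (4) provides a signal that drives all states to zero.
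\end{proof}

The point of Theorem~A is that the word is both short and independent of the system. If one signal drives all states of a given system to zero, then so does some periodic signal, by Stanford and Urbano \cite{SU}; see \cite{DHX2} for Markovian counterparts. For a given system with invertible modes, Mason and Girard \cite{MG} showed that a word of length at most $d(d+1)/2$ realizes controllability, or dually observability, whenever some word does. Their word is computed from the matrices. Concatenating all candidates removes this dependence, but the resulting length is exponential in $d^2$. We know of no earlier polynomial bound for a system-independent word, even a non-constructive one.

It matters that the Lyapunov function is quadratic. If \eqref{eq:lyap} is weakened to boundedness of all products, then a period of at least $K^d$ is necessary (Example~\ref{ex:lock}).

\subsection{Decay rates and a signal for all dimensions}
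No bound on $\|S_W\|_P$ below $1$ can hold for all stabilizable systems, since the modes may be arbitrarily close to the identity. One can, however, compare a fixed signal with the best switching for the system at hand. The \emph{halving time} $m(\bS)$, relative to $P$, is the least $m$ such that for every $x$ there is a word $v$, depending on $x$, with $|v|\le m$ and $\|S_vx\|_P\le\frac12\|x\|_P$. By the Corollary, it is finite for every stabilizable $\bS$ satisfying \eqref{eq:lyap}.

\begin{thm-B}
There is an absolute integer constant $c$ with the following property. For each $K$ there is a signal $\sigma^*$, whose first $n$ letters are computable in time $(Kn)^{O(1)}$, such that for every $d$ and every $K$-tuple $\bS$ of real $d\times d$ matrices satisfying \eqref{eq:lyap}:
\begin{enumerate}
\item[(1)] every factor of $\sigma^*$ of length at least $(Kd)^c$ is dissipating for $\bS$;
\item[(2)] if $\bS$ is stabilizable and $m=m(\bS)$, then
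\[
\|S_{\sigma^*_{\ell+n}}\dotsm S_{\sigma^*_{\ell+1}}\|_P\le 2^{-\lfloor n/(Kdm)^c\rfloor}\qquad\forall \ell\ge0,\ n\ge1.
\]
\end{enumerate}
\end{thm-B}

So knowing the matrices and measuring the state can shorten the halving time only polynomially.

\subsection{Random switching}
The exponents given by our explicit construction are very large. Random words are much shorter, and their first dissipation time has an exact worst-case mean.

\begin{thm-C}
Let $\sigma_1,\sigma_2,\dotsc$ be independent and identically distributed, each letter having probability at least $p>0$. For $K$-tuples $\bS$ of real $d\times d$ matrices satisfying \eqref{eq:lyap}, the following statements hold.
\begin{enumerate}
\item[(1)] For $x_0\notin E^c(\bS)$, the time $\tau=\min\{n\colon\|x_n\|_P<\|x_0\|_P\}$ satisfies
\[
\mathbb{E}\,\tau\le\frac{d(d+1)}{2p}.
\]
For $p=1/K$ and all $d,K$, equality holds for some $\bS$ and $x_0$.
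\item[(2)] If $r\ge1$ is an integer and $n\ge rd(d+1)/p$, then $\sigma_1\dotsm\sigma_n$ is dissipating for a given $\bS$ with probability at least $1-d2^{-r}$.
\item[(3)] There is an absolute constant $C$ such that, if $p=1/K$ and $n\ge CK^2d^4\log^2(Kd)$, then with probability at least $1-2^{-Kd^2}$ the word $\sigma_1\dotsm\sigma_n$ is dissipating for all $\bS$ simultaneously. No word of length less than $(K-1)\lfloor d^2/4\rfloor$ has this property.
\end{enumerate}
\end{thm-C}

\subsection{Controllability and observability}
The word $W$ is also useful when there is no Lyapunov matrix. Consider the real system
\begin{equation}\label{eq:io}
x_n=G_{\sigma_n}x_{n-1}+B_{\sigma_n}u_n,\qquad y_n=C_{\sigma_n}x_{n-1}.
\end{equation}
Let $\mathcal{R}(w)$ be the space of states reachable from $0$ at the end of the word $w$. Let $\mathcal{N}(w)$ be the space of initial states that give zero output along $w$ under zero input.

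\begin{thm-D}
Let $W=W_{d,K}$ be the word constructed for Theorem~A. For all invertible $G_1,\dotsc,G_K\in\R^{d\times d}$, all input and output matrices $B_k,C_k$, and all words $w$,
\[
\mathcal{R}(w)\subseteq\mathcal{R}(W)\qquad\text{and}\qquad\mathcal{N}(W)\subseteq\mathcal{N}(w).
\]
\end{thm-D}

\subsection{Relation to traversal sequences}
When the modes are partial permutation matrices, Theorem~A is essentially a statement about universal traversal sequences for graphs. Aleliunas et al.\ \cite{AKLLR} obtained such sequences from hitting time bounds, of which Theorem~C(1) is a linear-algebraic version. For consistently labelled graphs, explicit sequences of polynomial length come from the work of Reingold \cite{Rei}; see also \cite{RTV}. The recursion that we use to build words is the derandomized squaring of Rozenman and Vadhan \cite{RV}, which is closely related to the generator of \cite{INW}.

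Those explicit constructions start from an inverse-polynomial spectral gap, which every connected graph has. Matrix systems have no such gap, as is seen from a rank-one orthogonal projection of $\R^2$ paired with a rotation through a tiny angle. We replace the spectral gap by a quantity that involves only dimensions of intersections of subspaces. We show that it always has an inverse-polynomial gap once the obvious invariant subspace is removed (Lemma~\ref{lem:gap}), and that it obeys the same expander inequality as the spectral quantity (Theorem~\ref{thm:mix}). These two facts are the new part of the construction.

Explicit polynomial-size identity tests for noncommutative formulas and branching programs were found recently \cite{OAI,BLMSSS,Lu}. They substitute matrices for the letters and so form linear combinations of many words. A switching signal has access only to the partial products of one word. We do not use those results, and we do not know how to extract a switching word from them.

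\subsection{Outline}
Section~\ref{sec2} restates the problem in terms of partial injections and introduces weighted flags. The mixing inequality is proved in Section~\ref{sec3}. Theorems~A and~D are proved in Section~\ref{sec4}, and Theorem~B in Section~\ref{sec5}. The upper bounds of Theorem~C occupy Section~\ref{sec6}, and its lower bounds are among the examples of Section~\ref{sec7}. Section~\ref{sec8} lists open questions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Partial injections and weighted flags}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\Fr$ for the Frobenius norm, and $\Pi_E$ for the orthogonal projection onto a subspace $E$.

\subsection{The core of a tuple of partial injections}
A \emph{partial injection} $T$ of $\R^d$ is an injective linear map from a subspace $\dom T\subseteq\R^d$ into $\R^d$. Its inverse, defined on its range, is a partial injection. So is the composition of two partial injections, taken on the largest domain on which it makes sense. For any subspace $E$ we put $TE=T(E\cap\dom T)$. Then $(T'T)E=T'(TE)$, and $\dim TE\le\dim E$ with equality exactly when $E\subseteq\dom T$. Since $T$ maps $E\cap T^{-1}F$ bijectively onto $TE\cap F$,
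\begin{equation}\label{eq:adj}
\dim(TE\cap F)=\dim(E\cap T^{-1}F).
\end{equation}

For a tuple $\bT=(T_1,\dotsc,T_K)$ of partial injections let $T_w=T_{w_n}\dotsm T_{w_1}$. The \emph{core} $Z(\bT)$ is the sum of all subspaces $E$ such that $T_kE=E$ for every $k$. It is itself such a subspace, and it lies in $\dom T_w$ for every word $w$.

\begin{defn}
A word $w$ is \emph{$d$-universal} if $\dom T_w=Z(\bT)$ for every $K$-tuple $\bT$ of partial injections of $\R^d$.
\end{defn}

\begin{lem}\label{lem:quot}
For every $\bT$ there are a tuple $\bT'$ of partial injections of $\R^d$ with zero core and a linear map $\pi\colon\R^d\to\R^d$ with kernel $Z(\bT)$, such that $\dom T_w=\pi^{-1}(\dom T'_w)$ for all words $w$.
\end{lem}

\begin{proof}
Take any $\pi$ with kernel $Z=Z(\bT)$, and set $T'_k(\pi x)=\pi T_kx$ for $x\in\dom T_k$. This map is well defined and injective, because $T_kx\in Z$ if and only if $x\in Z$. As $Z\subseteq\dom T_k$, we have $\dom T_k=\pi^{-1}(\dom T'_k)$. The formula for words follows by induction.

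Suppose $T'_kE'=E'$ for all $k$, and let $E=\pi^{-1}(E')$. Then $\pi E=E'$, $E\subseteq\dom T_k$ and $T_kE\subseteq E$. Injectivity gives $T_kE=E$. So $E\subseteq Z$ and $E'=\{0\}$.
\end{proof}

\begin{lem}\label{lem:crit}
Let $w$ be a word.
\begin{enumerate}
\item[(1)] If for every $\bT$ with zero core some factor $v$ of $w$ has $\dom T_v=\{0\}$, then $w$ is $d$-universal. In particular, a word with a $d$-universal factor is $d$-universal.
\item[(2)] If $w$ is $d$-universal, so is the reversed word $\tilde w$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) If $w=uvu'$, then $T_u$ maps $\dom T_w$ injectively into $\dom T_v$. So $\dom T_w=\{0\}$ for all tuples with zero core, and Lemma~\ref{lem:quot} applies.

(2) The tuple of inverses $R_k=T_k^{-1}$ has the same core $Z$ as $\bT$. Hence $R_w$ has domain $Z$ and range $Z$, and $T_{\tilde w}=R_w^{-1}$.
\end{proof}

The next lemma rests on the observation, central to \cite{DHX}, that the vectors whose $P$-norm is preserved by a mode form a linear subspace.

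\begin{lem}\label{lem:lyap}
Let $\bS$ satisfy \eqref{eq:lyap}, and let $T_k$ be the restriction of $S_k$ to $\ker(P-S_k^\top PS_k)$. Then the $T_k$ are partial injections,
\[
\dom T_w=\{x\colon\|S_wx\|_P=\|x\|_P\},\qquad Z(\bT)=E^c(\bS),
\]
and $E^s(\bS)$ is invariant under every $S_k$. In particular, every $d$-universal word is dissipating for $\bS$.
\end{lem}

\begin{proof}
The matrix $P-S_k^\top PS_k$ is positive semidefinite, so its kernel is $\{x\colon\|S_kx\|_P=\|x\|_P\}$. On this subspace $S_k$ is isometric, hence injective. A word preserves the norm of $x$ exactly when each of its steps does. This gives the two formulas. Finally, for $y\in E^s(\bS)$ and $z\in E^c(\bS)$ we have $(S_ky)^\top PS_kz=y^\top Pz=0$, and $S_kz$ ranges over all of $E^c(\bS)$.
\end{proof}

\subsection{Weighted flags}
A \emph{weighted family} is a finite formal sum $\alpha=\sum_ia_i[E_i]$ of subspaces of $\R^d$ with weights $a_i\ge0$. It is a \emph{flag} if the $E_i$ are totally ordered by inclusion. For a second family $\beta=\sum_jb_j[F_j]$, a partial injection $T$ and an invertible matrix $g$, put
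\[
\langle\alpha,\beta\rangle=\sum_{i,j}a_ib_j\dim(E_i\cap F_j),\qquad
T\alpha=\sum_ia_i[TE_i],\qquad M_g(\alpha)=\sum_ia_i\Pi_{gE_i}.
\]
For a flag $\xi$ let $|\xi|=\langle\xi,\xi\rangle^{1/2}$. On flags this pairing is the scalar product of filtrations used in invariant theory; see, e.g., \cite{Tot}.

\begin{lem}\label{lem:flag}
Let $\xi,\eta$ be flags, $T$ a partial injection and $g$ an invertible matrix.
\begin{enumerate}
\item[(1)] $\|M_g(\xi)\|_\Fr=|\xi|$ and $\langle\xi,\eta\rangle\le\tr\bigl(M_g(\xi)M_g(\eta)\bigr)\le|\xi||\eta|$.
\item[(2)] $T\xi$ is a flag, $|T\xi|\le|\xi|$, and $\langle T\xi,\eta\rangle=\langle\xi,T^{-1}\eta\rangle$.
\end{enumerate}
\end{lem}

\begin{proof}
The map $\Pi_E\Pi_F$ is the identity on $E\cap F$. Hence $\tr(\Pi_E\Pi_F)=\|\Pi_E\Pi_F\|_\Fr^2\ge\dim(E\cap F)$, with equality if $E\subseteq F$ or $F\subseteq E$. Since $g$ preserves inclusions and dimensions of intersections, this and the Cauchy--Schwarz inequality give (1). The map $E\mapsto TE$ preserves inclusions and does not increase dimensions. Together with \eqref{eq:adj}, this gives (2).
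\end{proof}

Fix $\bT$. For a list of words $\cW=(w^1,\dotsc,w^N)$, with repetitions allowed, define
\begin{equation}\label{eq:lambda}
\lambda(\cW)=\sup\Bigl\{\frac1N\sum_{i=1}^N\langle T_{w^i}\xi,\eta\rangle\colon\ \xi,\eta\text{ flags},\ |\xi|\le1,\ |\eta|\le1\Bigr\}\in[0,1].
\end{equation}
Taking $\xi=\eta=d^{-1/2}[\R^d]$ shows that
\begin{equation}\label{eq:meandim}
\frac1N\sum_{i=1}^N\dim\dom T_{w^i}\le d\,\lambda(\cW).
\end{equation}
Our aim is therefore a list with $\lambda<1/d$. For a word $u$, let $\cB(u)$ be the list in which each of the words $u,u1,u2,\dotsc,uK$ appears $K+1$ times. The repetitions serve only to make the number of entries a perfect square.

\begin{lem}\label{lem:gap}
If $\bT$ has zero core, then for every word $u$,
\[
\lambda(\cB(u))\le1-\frac1{(K+1)d^2}.
\]
\end{lem}

\begin{proof}
Let $\xi,\eta$ be flags with $|\xi|,|\eta|\le1$. After deleting the zero subspace and inserting zero weights, we may write $\xi=\sum_{j=1}^da_j[E_j]$ and $\eta=\sum_{j=1}^db_j[F_j]$ with $\dim E_j=\dim F_j=j$. Define $x,y\in\R^d$ by $x_l=\sum_{j\ge l}a_j$ and $y_l=\sum_{j\ge l}b_j$. Then
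\[
\sum_{i,j}a_ib_j\min(i,j)=x\cdot y,\qquad\|x\|=|\xi|,\qquad\|y\|=|\eta|.
\]
We always have $\dim(T_wE_i\cap F_j)\le\min(i,j)$. For each $j$, at least one $w\in\{u,u1,\dotsc,uK\}$ satisfies $\dim(T_wE_j\cap F_j)\le j-1$. Otherwise $T_uE_j=F_j$ and $T_kF_j=T_{uk}E_j=F_j$ for all $k$, which would put $F_j$ in the core. So the average in \eqref{eq:lambda} is at most $x\cdot y-(a\cdot b)/(K+1)$.

Let $(\nabla z)_j=z_j-z_{j+1}$, with $z_{d+1}=0$. Then $a=\nabla x$, $b=\nabla y$, and $\|z\|/d\le\|\nabla z\|\le2\|z\|$ for all $z\in\R^d$. With $s=(x+y)/2$ and $r=(x-y)/2$,
\begin{align*}
x\cdot y-\frac{a\cdot b}{K+1}&=\|s\|^2-\|r\|^2-\frac{\|\nabla s\|^2-\|\nabla r\|^2}{K+1}\\
&\le\Bigl(1-\frac1{(K+1)d^2}\Bigr)\|s\|^2+\Bigl(\frac4{K+1}-1\Bigr)\|r\|^2.
\end{align*}
The last coefficient is at most $1/3$, which is less than the first one. Since $\|s\|^2+\|r\|^2\le1$, the lemma follows.
\end{proof}

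%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An expander mixing inequality for flags}\label{sec3}

Lemma~\ref{lem:flag}(1) bounds the pairing of flags by a Euclidean scalar product. This bound is poor when many distinct subspaces are nearly parallel. But $g$ is at our disposal, and it can be chosen to spread them apart.

\subsection{Choice of coordinates}
The following lemma is a special case of the duality between moment maps and weights \cite{KN,Ness}, and is a relative of Forster's theorem \cite{For}. For the use of scaling to turn questions about rank into spectral ones, compare \cite{BDWY}. We give a direct proof. It uses the standard fact that
\[
\delta(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_\Fr
\]
is a metric on the positive-definite matrices \cite[Theorem~6.1.6]{Bha}.

\begin{lem}\label{lem:scale}
Let $\alpha$ be a weighted family and let $\theta\ge0$ satisfy $\langle\alpha,\zeta\rangle\le\theta|\zeta|$ for all flags $\zeta$. Then for every $\theta'>\theta$ there is an invertible $g$ with $\|M_g(\alpha)\|_\Fr\le\theta'$.
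\end{lem}

\begin{proof}
Write $\alpha=\sum_ia_i[E_i]$, where we may assume $E_i\ne\{0\}$. Let the columns of the matrix $V_i$ be an orthonormal basis of $E_i$. For positive-definite $X$ put
\[
\Phi(X)=\sum_ia_i\log\det(V_i^\top XV_i)+\theta'\|\log X\|_\Fr.
\]
This function is continuous and $\Phi(I)=0$. We first show that it attains its minimum.

Let $A$ be symmetric with $\|A\|_\Fr=1$. Let $\mu_1\ge\dots\ge\mu_d$ be its eigenvalues, $f_1,\dotsc,f_d$ corresponding orthonormal eigenvectors, and $F_j=\mathrm{span}(f_1,\dotsc,f_j)$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
\det(V_i^\top e^{-tA}V_i)=\sum_{|J|=\dim E_i}v_{i,J}^2\exp\Bigl(-t\sum_{j\in J}\mu_j\Bigr),
\end{equation}
where $v_{i,J}$ is the minor on the rows $J$ of $V_i$, written in the basis $(f_j)$. The logarithm of such a sum is convex in $t$. So $\varphi_A(t)=\Phi(e^{-tA})$ is convex on $[0,\infty)$, and $\varphi_A(0)=0$.

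Let $J_i=\{j\colon E_i\cap F_j\ne E_i\cap F_{j-1}\}$. The space $E_i$ has a basis with one vector in $F_j\setminus F_{j-1}$ for each $j\in J_i$. The minor of this basis on the rows $J_i$ is triangular with nonzero diagonal, so $v_{i,J_i}\ne0$. Put $\mu_j^+=\max(\mu_j,0)$, $\mu_{d+1}^+=0$, and
\[
\zeta=\sum_{j=1}^d(\mu_j^+-\mu_{j+1}^+)[F_j].
\]
This is a flag with $|\zeta|^2=\sum_j(\mu_j^+)^2\le1$. Summation by parts gives $\langle[E_i],\zeta\rangle=\sum_{j\in J_i}\mu_j^+$. Keeping only the term $J=J_i$ in \eqref{eq:CB}, we obtain
\[
\varphi_A(t)\ge t\bigl(\theta'-\langle\alpha,\zeta\rangle\bigr)+\sum_ia_i\log v_{i,J_i}^2\longrightarrow+\infty\qquad(t\to+\infty).
\]
By convexity, once $\varphi_A$ is positive it stays positive. Thus the open sets $\{A\colon\varphi_A(n)>0\}$, $n\ge1$, increase with $n$ and cover the compact unit sphere of symmetric matrices. One of them is the whole sphere. For that $n$ we have $\Phi>0$ outside the compact set $\{X\colon\|\log X\|_\Fr\le n\}$. Hence $\Phi$ has a minimizer $X$.

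Put $g=X^{1/2}$, $M=M_g(\alpha)$ and $X_t=ge^{-tM}g$. Since $\Pi_{gE_i}=gV_i(V_i^\top XV_i)^{-1}V_i^\top g$,
\[
\frac{d}{dt}\Big|_{t=0}\sum_ia_i\log\det(V_i^\top X_tV_i)=-\sum_ia_i\tr(\Pi_{gE_i}M)=-\|M\|_\Fr^2.
\]
For $t\ge0$, the triangle inequality for $\delta$ gives $\|\log X_t\|_\Fr\le\|\log X\|_\Fr+t\|M\|_\Fr$. Therefore
\[
0\le\Phi(X_t)-\Phi(X)\le t\bigl(\theta'\|M\|_\Fr-\|M\|_\Fr^2\bigr)+o(t)\qquad(t\downarrow0),
\]
and so $\|M\|_\Fr\le\theta'$.
\end{proof}

\subsection{Mixing}
Let $0<\varepsilon<1$. A symmetric stochastic $N\times N$ matrix $H$ is an \emph{$\varepsilon$-expander} if $\|Hz\|\le\varepsilon\|z\|$ whenever the coordinates of $z$ sum to zero. The following Euclidean estimate is the one used in \cite{RV}.

\begin{lem}\label{lem:eucl}
Let $H$ be an $\varepsilon$-expander. Let $X_1,\dotsc,X_N$ and $Y_1,\dotsc,Y_N$ be symmetric matrices of Frobenius norm at most $1$, with means $\bar X$ and $\bar Y$. Then
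\[
\frac1N\sum_{i,j}H_{ij}\tr(X_iY_j)\le(1-\varepsilon)\tr(\bar X\bar Y)+\varepsilon.
\]
\end{lem}

\begin{proof}
Write $H=(1-\varepsilon)H_0+\varepsilon H_1$, where every entry of $H_0$ is $1/N$. The matrix $H_1$ is the identity on constant vectors and equals $H/\varepsilon$ on their orthogonal complement, which is invariant. So $\|H_1\|\le1$. The term $H_0$ contributes $(1-\varepsilon)\tr(\bar X\bar Y)$. The term $H_1$ contributes at most $\varepsilon$, by the Cauchy--Schwarz inequality.
\end{proof}

We now transfer this estimate to flags, with no loss depending on $d$. A similar absence of loss is known for spectral gaps of maps from graphs into Hadamard manifolds; see \cite{IN}.

\begin{theorem}\label{thm:mix}
Let $H$ be an $\varepsilon$-expander and let $\xi_1,\dotsc,\xi_N,\eta_1,\dotsc,\eta_N$ be flags with $|\xi_i|,|\eta_i|\le1$. Suppose that $\theta\ge0$ and that, for all flags $\zeta$,
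\[
\frac1N\sum_i\langle\xi_i,\zeta\rangle\le\theta|\zeta|\qquad\text{and}\qquad\frac1N\sum_i\langle\eta_i,\zeta\rangle\le\theta|\zeta|.
\]
Then
\[
\frac1N\sum_{i,j}H_{ij}\langle\xi_i,\eta_j\rangle\le(1-\varepsilon)\theta^2+\varepsilon.
\]
\end{theorem}

\begin{proof}
Let $\theta'>\theta$, and apply Lemma~\ref{lem:scale} to the weighted family $\alpha=\frac1{2N}\sum_i(\xi_i+\eta_i)$. With the resulting $g$, put $X_i=M_g(\xi_i)$ and $Y_j=M_g(\eta_j)$. By Lemma~\ref{lem:flag}(1), these matrices have Frobenius norm at most $1$, and $\langle\xi_i,\eta_j\rangle\le\tr(X_iY_j)$. Moreover,
\[
\tr(\bar X\bar Y)\le\Bigl\|\frac{\bar X+\bar Y}2\Bigr\|_\Fr^2=\|M_g(\alpha)\|_\Fr^2\le\theta'^2.
\]
Since $H_{ij}\ge0$, Lemma~\ref{lem:eucl} bounds the required average by $(1-\varepsilon)\theta'^2+\varepsilon$. Now let $\theta'\downarrow\theta$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
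\section{Universal words of polynomial length}\label{sec4}

\subsection{Derandomized squaring of a list}
For every $n$, the Margulis--Gabber--Galil graph is an explicit $8$-regular multigraph on $n^2$ vertices whose adjacency matrix, divided by $8$, is a $(5\sqrt2/8)$-expander \cite[Theorem~8.2]{HLW}. Note that $(5\sqrt2/8)^6<1/2$. Taking the $6t$-th power, we get for every perfect square $N$ and every integer $t\ge1$ an explicit $2^{-t}$-expander $H$ of size $N$ such that $2^{18t}H$ has integer entries.

Let $\cW=(w^1,\dotsc,w^N)$, where $N$ is a perfect square. Define $\cW^{[t]}$ to be the list that contains the concatenation $w^iw^j$ exactly $2^{18t}H_{ij}$ times for each pair $(i,j)$, in lexicographic order of the pairs. It has $2^{18t}N$ entries, which is again a perfect square. A nonnegative function $\nu$ on lists will be called \emph{admissible} if
\begin{equation}\label{eq:adm}
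\nu(\cW^{[t]})\le(1-2^{-t})\,\nu(\cW)^2+2^{-t}
\end{equation}
for all such $\cW$ and $t$.

\begin{prop}\label{prop:adm}
For every tuple $\bT$ of partial injections, the function $\lambda$ in \eqref{eq:lambda} is admissible.
\end{prop}

\begin{proof}
Let $\xi,\eta$ be flags with $|\xi|,|\eta|\le1$. Put $\xi_i=T_{w^i}\xi$ and $\eta_j=T_{w^j}^{-1}\eta$. By Lemma~\ref{lem:flag}(2), these are flags with $|\xi_i|,|\eta_j|\le1$, and for every flag $\zeta$,
\[
\langle T_{w^iw^j}\xi,\eta\rangle=\langle\xi_i,\eta_j\rangle,\qquad\langle\eta_j,\zeta\rangle=\langle T_{w^j}\zeta,\eta\rangle.
\]
By the second identity and the definition of $\lambda$, both hypotheses of Theorem~\ref{thm:mix} hold with $\theta=\lambda(\cW)$. By the first identity, its conclusion is \eqref{eq:adm}.
\end{proof}

\subsection{The construction}
Let $u$ be a word and $L\ge K+1$ an integer. Let $r$ and $s$ be the least integers such that $(35/32)^r\ge L$ and $2^{2^s}\ge L$. Starting from $\cB(u)$, apply the operation $\cW\mapsto\cW^{[t]}$
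\begin{itemize}
\item first $r$ times with $t=3$,
\item then once with $t=2(2^i+1)$ for each $i=0,1,\dotsc,s-1$, in this order.
\end{itemize}
Call the resulting list $\mathcal{A}(u,L)$. Let $W(u,L)$ be the concatenation of all its entries, followed by one more copy of $u$. These objects depend only on $K$, $u$ and $L$.

\begin{lem}\label{lem:constr}
There is an absolute integer constant $c_1$ for which the following statements hold.
\begin{enumerate}
\item[(1)] The word $W(u,L)$ is computable in time polynomial in $L$ and $|u|$. It has the form $ue_1ue_2\dotsm ue_qu$, where each $e_i$ is a letter or is empty, and
\[
L\le|W(u,L)|\le L^{c_1}(|u|+1)-1.
\]
\item[(2)] If $\nu$ is admissible and $\nu(\cB(u))\le1-1/L$, then $\nu(\mathcal{A}(u,L))\le1/L$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Every entry of every list is a concatenation of blocks $u,u1,\dotsc,uK$. Initially there are $(K+1)^2\le L^2$ blocks in all. A round with parameter $t$ multiplies the total number of blocks of each kind by $2^{18t+1}$. Since $r=O(\log L)$ and $2^s<2\log_2L$, the parameters of all rounds add up to $O(\log L)$. So $q+1\le L^{c_1}$ for an absolute $c_1$. This gives the upper bound on the length and the running time. The block $u1$ is used at least $2^r\ge L$ times, which gives the lower bound.

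(2) Suppose $\nu(\cW)\le1-\gamma$ with $0<\gamma\le3/4$. By \eqref{eq:adm},
\[
\nu(\cW^{[3]})\le1-\tfrac78\gamma(2-\gamma)\le1-\tfrac{35}{32}\gamma.
\]
By induction, after $i\le r$ rounds we have $\nu\le1-\min\{3/4,(35/32)^i/L\}$. So $\nu\le1/4$ after $r$ rounds. Next, a round with $t=2(2^i+1)$ turns the bound $2^{-(2^i+1)}$ into $2\cdot2^{-2(2^i+1)}=2^{-(2^{i+1}+1)}$. The final bound is $2^{-(2^s+1)}\le1/L$.
\end{proof}

\begin{theorem}\label{thm:univ}
If $L\ge(K+1)d^2$, then $W(u,L)$ is $d$-universal for every word $u$.
\end{theorem}

\begin{proof}
Let $\bT$ have zero core. Lemma~\ref{lem:gap}, Proposition~\ref{prop:adm} and Lemma~\ref{lem:constr}(2) give $\lambda(\mathcal{A}(u,L))\le1/L<1/d$. By \eqref{eq:meandim}, some entry $v$ of $\mathcal{A}(u,L)$ has $\dom T_v=\{0\}$. This entry is a factor of $W(u,L)$, so Lemma~\ref{lem:crit}(1) applies.
\end{proof}

\begin{proof}[Proof of Theorem A]
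Take $W_{d,K}=W(\varnothing,(K+1)d^2)$. By Lemma~\ref{lem:constr}(1), its length is at most $(Kd)^{2c_1}$ and it is computable in time $(Kd)^{O(1)}$. It is dissipating for every $\bS$ by Theorem~\ref{thm:univ} and Lemma~\ref{lem:lyap}.

A state that is driven to zero by some signal lies in the invariant subspace $E^s(\bS)$. There $S_W$ is a strict contraction, and the norm does not increase within a period. This gives exponential convergence along $WWW\dotsm$.
\end{proof}

\begin{proof}[Proof of Theorem D]
Let $T_k$ be the restriction of $G_k$ to $\ker C_k$. Then $\mathcal{N}(w)=\dom T_w$, so
\[
\mathcal{N}(W)=Z(\bT)\subseteq\mathcal{N}(w).
\]
Next, $\mathcal{R}(w)=\sum_{i=1}^nG_{w_n}\dotsm G_{w_{i+1}}\mathrm{Im}B_{w_i}$ for $w=w_1\dotsm w_n$. Hence $\mathcal{R}(w)^\perp=\dom T'_{\tilde w}$, where $T'_k$ is the restriction of $G_k^\top$ to $\ker B_k^\top$. By Lemma~\ref{lem:crit}(2), $\mathcal{R}(W)^\perp=Z(\bT')\subseteq\mathcal{R}(w)^\perp$.
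\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exponential stability driven by one signal in all dimensions}\label{sec5}

Let $\bS$ satisfy \eqref{eq:lyap}. Replacing $S_k$ by $P^{1/2}S_kP^{-1/2}$, we assume in this section that $P=I$. When the halving time is allowed to enter the estimates, an ordinary spectral quantity is enough. For $\cW=(w^1,\dotsc,w^N)$ put
\[
\kappa(\cW)=\max\Bigl\{\frac1N\sum_i\tr(S_{w^i}XS_{w^i}^\top Y)\colon\ X,Y\text{ symmetric},\ \|X\|_\Fr=\|Y\|_\Fr=1\Bigr\}.
\]
This function is admissible. Indeed, the matrices $X_i=S_{w^i}XS_{w^i}^\top$ and $Y_j=S_{w^j}^\top YS_{w^j}$ have Frobenius norm at most $1$, and their means have Frobenius norm at most $\kappa(\cW)$. The term belonging to $w^iw^j$ is $\tr(X_iY_j)$, so Lemma~\ref{lem:eucl} gives \eqref{eq:adm}.

\begin{lem}\label{lem:halve}
If $m=m(\bS)$ is finite and $L\ge8(K+1)dm^2$, then $\|S_{W(u,L)}\|\le1/2$ for every word $u$.
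\end{lem}

\begin{proof}
Write $\kappa(\cB(u))=1-\gamma$, and let $X,Y$ attain this maximum. Put $X'=S_uXS_u^\top$, $Y_0=Y$, and $Y_k=S_k^\top YS_k$ for $1\le k\le K$. All these matrices have Frobenius norm at most $1$, and $\sum_{k=0}^K\tr(X'Y_k)=(K+1)(1-\gamma)$. Hence
\[
\sum_{k=0}^K\|X'-Y_k\|_\Fr^2\le2(K+1)\gamma,\qquad\text{and so}\qquad\|Y_k-Y\|_\Fr\le2\sqrt{(K+1)\gamma}.
\]
The identity $S_{vk}^\top YS_{vk}-Y=S_v^\top(Y_k-Y)S_v+(S_v^\top YS_v-Y)$ now gives, by induction on $|v|$,
\[
\|S_v^\top YS_v-Y\|_\Fr\le2|v|\sqrt{(K+1)\gamma}.
\]
Take a unit eigenvector $x$ of $Y$ with $|x^\top Yx|=\|Y\|\ge d^{-1/2}$, and a word $v$ with $|v|\le m$ and $\|S_vx\|\le1/2$. Then $|x^\top S_v^\top YS_vx|\le\|Y\|/4$. It follows that $\frac34d^{-1/2}\le2m\sqrt{(K+1)\gamma}$, that is,
\[
\gamma\ge\frac9{64(K+1)dm^2}\ge\frac1L.
\]
By Lemma~\ref{lem:constr}(2), $\kappa(\mathcal{A}(u,L))\le1/L$. Testing with $X=Y=d^{-1/2}I$ shows that the mean of $\|S_w\|_\Fr^2$ over the entries $w$ of $\mathcal{A}(u,L)$ is at most $d/L<1/4$. So some factor $w$ of $W(u,L)$ has $\|S_w\|\le1/2$. The remaining letters do not increase norms.
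\end{proof}

\begin{proof}[Proof of Theorem B]
Put $L_j=(K+1)^{2^j}$, $U_0=\varnothing$, and $U_j=W(U_{j-1},L_j)$ for $j\ge1$. By Lemma~\ref{lem:constr}(1), $U_j$ begins and ends with $U_{j-1}$, and
\[
L_j\le|U_j|<(L_1\dotsm L_j)^{c_1}\le L_j^{2c_1}.
\]
Let $\sigma^*$ be the signal that has every $U_j$ as a prefix.

Fix $j\ge1$. By induction on $i\ge j$, each $U_i$ has the form $U_je_1U_j\dotsm e_qU_j$, where each $e_l$ is a letter or is empty. So $\sigma^*$ consists of copies of $U_j$ separated by at most one letter. Every factor of $\sigma^*$ of length $2L_j^{2c_1}$ therefore contains $U_j$.

Given $L\ge K+1$, let $j\ge1$ be least with $L_j\ge L$. Then $L_j\le L^2$. Hence every factor of $\sigma^*$ of length at least $2L^{4c_1}$ contains a word $W(u,L')$ with $L'\ge L$.

Let $c=12c_1+1$. Taking $L=(K+1)d^2\le(Kd)^2$, we get statement (1) from Theorem~\ref{thm:univ} and Lemmas~\ref{lem:crit}(1) and~\ref{lem:lyap}. Taking $L=8(K+1)dm^2\le(Kdm)^3$, we see from Lemma~\ref{lem:halve} that every factor $w$ of length $(Kdm)^c$ has $\|S_w\|\le1/2$. This gives statement (2). Finally, for $L=\max\{n,K+1\}$ the corresponding word $U_j$ has at least $n$ letters and is computable in time $L^{O(1)}$.
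\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Switched systems driven by random signals}\label{sec6}

Let $\sigma_1,\sigma_2,\dotsc$ be independent, with $\mathbb{P}(\sigma_n=k)=p_k\ge p>0$. Let $\bT$ have zero core, and put $D_n=\dom T_{\sigma_1\dotsm\sigma_n}$, so that $\R^d=D_0\supseteq D_1\supseteq\dotsb$. For a subspace $E$ define
\[
\Psi(E)=\sum_{n\ge0}\mathbb{E}\dim(E\cap D_n)=\sum_{n\ge0}\mathbb{E}\dim(T_{\sigma_1\dotsm\sigma_n}E).
\]
The proof below compares consecutive slopes of the Harder--Narasimhan polygon of $\Psi$, but no knowledge of that theory is needed.

\begin{theorem}\label{thm:hit}
Let $h=d(d+1)/(2p)$. Then $\Psi(E)\le h\dim E$ for every subspace $E$. Moreover, $\mathbb{P}(D_n\ne\{0\})\le d2^{-r}$ whenever $r\ge1$ is an integer and $n\ge2rh$.
\end{theorem}

\begin{proof}
Some word has zero domain by Theorem~\ref{thm:univ}, and $D_n=\{0\}$ once that word has occurred. So $\mathbb{P}(D_n\ne\{0\})$ decays exponentially, and the series defining $\Psi$ converges uniformly in $E$. Each of its terms is upper semicontinuous on every Grassmannian. Hence $\Psi$ attains a finite maximum $\psi_j$ on the subspaces of dimension $j$. Conditioning on $\sigma_1$ gives
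\begin{equation}\label{eq:rec}
\Psi(E)=\dim E+\sum_kp_k\Psi(T_kE).
\end{equation}
Since $(E\cap D_n)+(E'\cap D_n)\subseteq(E+E')\cap D_n$, we also have
\begin{equation}\label{eq:super}
\Psi(E)+\Psi(E')\le\Psi(E\cap E')+\Psi(E+E').
\end{equation}

For $t\ge0$ let
\[
f(t)=\max_E\bigl(\Psi(E)-t\dim E\bigr)=\max_{0\le j\le d}(\psi_j-tj).
\]
This function is continuous, nonnegative and nonincreasing. The sets $I_j=\{t\ge0\colon f(t)=\psi_j-tj\}$ are intervals, possibly empty. We claim that for $j\ge1$ the length of $I_j$ is at most $j/p$.

Let $s<t$ lie in $I_j$, and choose $E$ with $\dim E=j$ and $\Psi(E)=\psi_j$. Let $E'$ be a subspace with $\dim E'\le j$, and put $a=j-\dim(E\cap E')$. Then $\dim(E+E')\le j+a$. As $E$ is a maximizer both at $t$ and at $s\ge0$,
\[
\Psi(E\cap E')\le\Psi(E)-ta,\qquad\Psi(E+E')\le\Psi(E)+sa.
\]
By \eqref{eq:super}, $\Psi(E')\le\Psi(E)-(t-s)a$. Apply this to each $E'=T_kE$. Because the core is zero, $T_kE\ne E$ for at least one $k$, and for that $k$ we have $a\ge1$. So \eqref{eq:rec} yields
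\[
j=\sum_kp_k\bigl(\Psi(E)-\Psi(T_kE)\bigr)\ge p(t-s),
\]
which proves the claim.

The set where $f>0$ is an interval $[0,t_0)$, and it is covered by $I_1,\dotsc,I_d$. Hence $t_0\le\sum_{j=1}^dj/p=h$. So $f(h)=0$, which is the first assertion.

Let $q=\lfloor2h\rfloor$. The terms of the series for $\Psi(E)$ are nonincreasing, so
\[
\mathbb{E}\dim(T_{\sigma_1\dotsm\sigma_q}E)\le\frac{\Psi(E)}{q+1}\le\frac12\dim E.
\]
Applying this conditionally to $r$ successive independent blocks of length $q$ gives $\mathbb{E}\dim D_{rq}\le d2^{-r}$. The second assertion follows from Markov's inequality.
\end{proof}

To treat all systems at once, we use two known results.
\begin{enumerate}
\item[(i)] A sequence of $v$ real polynomials of degree at most $\Delta$ in $b$ variables has at most $\binom{v\Delta+b}{b}\le(v\Delta+1)^b$ zero-patterns \cite{RBG}. Here a zero-pattern is the set of indices of the polynomials that vanish at a given point.
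\item[(ii)] There is an absolute integer $C_1$ with the following property. If a family of subsets of a finite probability space has Vapnik--Chervonenkis dimension at most $v$, where $v\ge1$ is an integer, then with probability at least $1-2^{-v}$ a sample of $C_1v$ independent points meets every member of measure at least $1/2$. This is a case of the $\varepsilon$-net theorem \cite{BEHW}.
\end{enumerate}

\begin{proof}[Proof of Theorem C]
The assertions of sharpness in (1) and of a lower bound in (3) are proved in Examples~\ref{ex:path} and~\ref{ex:BU}. We prove the others here.

Let $\bT$ and $\pi$ be the tuple with zero core and the linear map obtained from $\bS$ by Lemmas~\ref{lem:lyap} and~\ref{lem:quot}. Then $\ker\pi=E^c(\bS)$, and $\|x_n\|_P=\|x_0\|_P$ exactly when $\pi x_0\in D_n$. For $x_0\notin E^c(\bS)$ this gives
\[
\mathbb{E}\,\tau=\sum_{n\ge0}\mathbb{P}(\tau>n)=\Psi(\R\,\pi x_0)\le h.
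\]
Also, $\sigma_1\dotsm\sigma_n$ is dissipating whenever $D_n=\{0\}$. So Theorem~\ref{thm:hit} gives the bounds in (1) and (2).

For (3), let $n_0=Kd(d+1)\lceil\log_22d\rceil$. To each tuple $\bT$ with zero core associate the set
\[
\Gamma(\bT)=\bigl\{w\in\{1,\dotsc,K\}^{n_0}\colon\dom T_w=\{0\}\bigr\}.
\]
By Theorem~\ref{thm:hit}, its uniform measure is at least $1/2$. Each $T_k$ is the restriction of some $G_k\in\R^{d\times d}$ to the kernel of some $C_k\in\R^{d\times d}$. Then $w\in\Gamma(\bT)$ if and only if
\[
\det\sum_{i=1}^{n_0}(C_{w_i}G_{w_1\dotsm w_{i-1}})^\top(C_{w_i}G_{w_1\dotsm w_{i-1}})\ne0.
\]
The left side is a polynomial of degree at most $2dn_0$ in the $2Kd^2$ entries of the $G_k$ and $C_k$. If the sets $\Gamma(\bT)$ shatter $v$ words, then (i) gives $2^v\le(2dn_0v+1)^{2Kd^2}$. So their Vapnik--Chervonenkis dimension is at most some integer $v_0$ with $Kd^2\le v_0=O(Kd^2\log(Kd))$.

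By (ii), with probability at least $1-2^{-Kd^2}$, the first $C_1v_0$ consecutive blocks of length $n_0$ of $\sigma$ include a member of every $\Gamma(\bT)$. In that event $\sigma_1\dotsm\sigma_n$ is $d$-universal for all $n\ge C_1v_0n_0$, by Lemma~\ref{lem:crit}(1). Since $C_1v_0n_0=O(K^2d^4\log^2(Kd))$, Lemma~\ref{lem:lyap} finishes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sec7}

The first example shows that the constant in Theorem~C(1) is exact.

\begin{example}\label{ex:path}
Let $e_1,\dotsc,e_d$ be the standard basis. Let $S_1$ send $e_1$ to $0$ and exchange the pairs $(e_2,e_3),(e_4,e_5),\dotsc$. Let $S_2$ exchange the pairs $(e_1,e_2),(e_3,e_4),\dotsc$. Whichever of the two leaves $e_d$ unpaired fixes it. Let $S_k=I$ for $k\ge3$. Condition \eqref{eq:lyap} holds with $P=I$.

Under uniform switching, the index of a basis vector performs a random walk on the path $0,1,\dotsc,d$. It moves to each neighbour with probability $1/K$, and the norm drops when it reaches $0$. The mean hitting times $h_j$ of $0$ satisfy
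\[
h_0=0,\qquad h_d-h_{d-1}=K,\qquad 2h_j-h_{j-1}-h_{j+1}=K\quad(0<j<d).
\]
Hence $h_j-h_{j-1}=K(d-j+1)$. For $x_0=e_d$ we get $\mathbb{E}\,\tau=Kd(d+1)/2$.
\end{example}

The second example gives the lower bound in Theorem~C(3).

\begin{example}\label{ex:BU}
Write $\R^d=\R^a\oplus\R^b$ with $a=\lfloor d/2\rfloor$ and $b=\lceil d/2\rceil$. Let $w$ be any word of length $n<(K-1)ab=(K-1)\lfloor d^2/4\rfloor$. We construct a system for which $w$ is not dissipating.

Put $x=(e_1,0)$ and $y=(0,e_1)$. Let $Q_1$ permute the coordinates of each of the two summands cyclically. For real $b\times a$ matrices $A=(A_2,\dotsc,A_K)$ with $\sum_k\|A_k\|_\Fr^2=1$, define orthogonal matrices
\[
Q_k=\exp\begin{pmatrix}0&-A_k^\top\\A_k&0\end{pmatrix},\qquad2\le k\le K.
\]
Replacing $A$ by $-A$ conjugates all of $Q_1,\dotsc,Q_K$ by $\mathrm{diag}(I_a,-I_b)$. Hence the $n$ continuous functions $A\mapsto y^\top Q_{w_1\dotsm w_i}x$, $1\le i\le n$, are odd. They are defined on a sphere of dimension at least $n$, so by the Borsuk--Ulam theorem they have a common zero $A$.

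For this $A$ let $S_k=(I-yy^\top)Q_k$, $1\le k\le K$. Then \eqref{eq:lyap} holds with $P=I$, and $S_wx=Q_wx$ has the same norm as $x$. It remains to see that $x\notin Z:=E^c(\bS)$. On $Z$ we have $S_k=Q_k$, so $Z$ is invariant under all $Q_k$ and is orthogonal to $y$. If $x\in Z$, then invariance under $Q_1$ gives $\R^a\oplus\{0\}\subseteq Z$. Some $A_k$ is nonzero. The singular values of the lower left block of $Q_k$ are the sines of those of $A_k$, which lie in $[0,1]$, so this block is nonzero. Thus $Z$ contains a nonzero vector of $\{0\}\oplus\R^b$. Some power of $Q_1$ maps it to a vector that is not orthogonal to $y$, a contradiction.
\end{example}

The stability theorem for nonchaotic signals holds for all product bounded systems \cite[Theorem~2.3]{DHX}. Our Theorem~A has no such extension.

\begin{example}\label{ex:lock}
Fix a word $v=v_1\dotsm v_d$. Label a basis of $\R^d$ as $e_0,\dotsc,e_{d-1}$ and put $e_d=0$. Let $S_ke_j=e_{j'}$, where $j'$ is the length of the longest prefix of $v$ that is a suffix of $v_1\dotsm v_jk$. This is the usual string-matching automaton of $v$. No $S_k$ increases the $\ell^1$ norm, so all products are bounded.

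The vector $S_we_j$ is zero if $v$ is a factor of $v_1\dotsm v_jw$, and is a basis vector otherwise. Hence $S_v=0$, while a signal drives $e_0$ to zero only if it contains $v$. A periodic signal that stabilizes all of these $K^d$ systems must contain every word of length $d$. Its period is therefore at least $K^d$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}\label{sec8}

Under a common non-strict Lyapunov matrix, stabilization by switching needs neither a model of the system nor a measurement of its state. One explicit word of polynomial length serves all stabilizable systems of a given size. One explicit signal serves all dimensions, with a polynomial loss in the halving time.

The optimal exponents remain open. For fixed $K$, Theorem~C places the length of the shortest word that is dissipating for all systems between constant multiples of $d^2$ and $d^4\log^2d$. Our explicit word is far longer, and we have made no attempt to shorten it.

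A second question concerns systems whose dissipation is very small. Theorem~A then gives a strict contraction after a number of steps that depends only on $K$ and $d$, but no estimate of its strength. Theorem~B gives an estimate, but only after a time that grows with $m(\bS)$. We expect that the two can be combined, although we have not proved this.

\begin{conjecture}
There is an absolute constant $c$ such that for all $d,K\ge2$ and $m\ge1$, some word $W$ of length at most $(Kdm)^c$ satisfies
\[
1-\|S_W\|_P\ge(Kdm)^{-c}\max_{|v|\le m}\bigl(1-\|S_v\|_P\bigr)
\]
for every $K$-tuple $\bS$ of real $d\times d$ matrices satisfying \eqref{eq:lyap}.
\end{conjecture}

\end{document}
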